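\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newtheorem*{thmLM}{Theorem LM}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Risk aversion and universality]{Rational risk aversion and universality of equilibrium sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which sets occur as equilibrium price sets of finite exchange economies whose consumers share a constant relative risk aversion $\gamma$. The numbers of goods and consumers are unrestricted. Utility weights and endowments may vanish, but the economy must be irreducible. The answer depends on the arithmetic of $\gamma$. If $\gamma$ is transcendental, every such economy has finitely many equilibria. If $\gamma>2$ is rational, every compact real algebraic set, with one isolated point added, is homeomorphic to an equilibrium set. For these $\gamma$, deciding whether an economy with algebraic data has more than one equilibrium is complete for the existential theory of the reals. For the same $\gamma$, a circle of equilibria also occurs with strictly positive weights and endowments, under CRRA or HARA utility.
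\end{abstract}
\maketitle

\section{Introduction and statements of the main results}

An equilibrium model predicts only as much as its equilibrium set allows. Debreu \cite{de} proved that, under smoothness assumptions, this set is finite for almost all endowments. Mas-Colell \cite{mc} proved that it can be any nonempty compact set of prices, if preferences are built for the purpose. Neither result says what can happen inside the parametric families used in applications.

Loi and Matta \cite{lm} study one such family. With $c$ consumers and $\ell$ goods, it consists of the utility functions
\begin{equation}\label{util}
U_i(x)=\sum_{j=1}^{\ell}\beta_{ij}\,u_H(x_j),\qquad
u_H(x)=\frac{\gamma}{1-\gamma}\Big(b+\frac a\gamma x\Big)^{1-\gamma},
\end{equation}
on $\R^\ell_+$, where $0<\gamma\neq1$, $a>0$ and $b\geq0$. The function $u_H$ is HARA. For $b=0$ it is CRRA, and the preferences are CES with elasticity $1/\gamma$. Their main result is the following.

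\begin{thmLM}
With two goods, positive weights and $1<\gamma\leq c/(c-1)$, the equilibrium is unique.
\end{thmLM}

Their method is to approximate $1/\gamma$ by a fraction, which turns market clearing into a polynomial equation. For a symmetric CRRA economy with $\gamma=3$ it also gives a necessary and sufficient condition for uniqueness, and they propose to carry it further. Market clearing is polynomial for rational $\gamma$ with any number of goods, so three questions arise. Does the passage to rational $\gamma$ change the nature of the equilibrium set? Which polynomial systems come from economies? Can there be a workable necessary and sufficient condition for uniqueness? This paper addresses all three.

Let $e_{ij}\geq0$ be consumer $i$'s endowment of good $j$, and let $\beta_{ij}\geq0$. Terms with $\beta_{ij}=0$ are omitted from \eqref{util}. We say that $i$ \emph{likes} $j$ if $\beta_{ij}>0$. An economy is \emph{positive} if all the $\beta_{ij}$ and $e_{ij}$ are positive. It is \emph{irreducible} if the directed graph with an arrow $i\to j$ when $\beta_{ij}>0$, and an arrow $j\to i$ when $e_{ij}>0$, is strongly connected. This is the usual condition for existence in CES economies \cite{cmpv,cpy}. It excludes the trivial continuum obtained by placing two economies side by side. The \emph{equilibrium set} consists of the market clearing prices $p\gg0$ with $\sum_jp_j=1$.

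Our first result shows that rationality matters.

\begin{theorem}\label{thm1}
Fix $a>0$ and $b\geq0$.
\begin{enumerate}
\item If $\gamma=n/m>2$ with $n,m$ positive integers, there is a positive economy with $2n+1$ consumers and $2n+1$ goods that has a circle of equilibria, with distinct allocations.
\item If $\gamma$ is transcendental, every positive economy has finitely many equilibria. For $b=0$ the same holds for every irreducible economy.
\end{enumerate}
\end{theorem}

Part (2) needs no genericity of weights or endowments, and it counts critical equilibria too. In the rational case, circles are only the beginning. Our main result is the following.

\begin{theorem}\label{thm2}
Let $b=0$ and let $\gamma>2$ be rational. For every compact real algebraic set $V\subset\R^k$, possibly empty, there is an irreducible economy whose equilibrium set is the disjoint union of one point and a copy of $V$. The copy is the image of $V$ under a real analytic embedding of a neighbourhood of $V$.
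\end{theorem}

Every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set \cite{to}. So each one appears, beside a single further equilibrium, in a CRRA economy with $\gamma=3$, or with $\gamma=2.01$. The bound $\gamma>2$ is sharp. For $1<\gamma\leq2$, Codenotti, McCune, Penumatcha and Varadarajan \cite{cmpv} showed that the equilibria form a convex set after a change of variables. For $\gamma<1$, convexity follows from weak gross substitutability.

In Theorem \ref{thm2} the equilibrium is unique exactly when $V$ is empty. This leads to an answer to the third question. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability over $\R$ of a system of integer polynomial equations and inequalities. It contains NP.

\begin{theorem}\label{thm3}
Let $b=0$ and fix a rational $\gamma>2$. It is $\exists\R$-complete to decide whether an irreducible economy has more than one equilibrium. Here $c$ and $\ell$ are part of the input, and the weights and endowments are real algebraic numbers. Hardness holds for data in a number field that depends only on $\gamma$.
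\end{theorem}

In particular, unless P$=$NP, no necessary and sufficient condition for uniqueness in this class can be checked in polynomial time.

The ideas are as follows. For Theorem \ref{thm1}(1) we prescribe a curve of prices by trigonometric polynomials and solve for weights and endowments by Fourier inversion. The solution is positive because $1-2/\gamma>0$. For part (2), Ax's theorem \cite{ax} shows that a curve of equilibria would make a Cobb--Douglas economy critical, which is impossible. For Theorem \ref{thm2}, copies of the circle act as free variables. Small markets test the equations of $V$ and pay one consumer a premium if any of them fails. By Descartes' rule of signs, her budget equation has only a double root and a distant simple root. A positive premium destroys the first, and near the second the whole economy has a single equilibrium.

Most earlier work on this family concerns finite equilibrium sets. Sufficient conditions for uniqueness are given in \cite{gw,lm,lm26} and surveyed in \cite{tw24}. Examples with several equilibria appear in \cite{gj,tw17,gkq}, and Kubler and Schmedders \cite{ks} bound and compute the equilibria of generic semi-algebraic economies. We know of no earlier irreducible finite CES economy, with elasticity strictly between $0$ and $\infty$, that has infinitely many equilibria.

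On the computational side, Chen, Paparas and Yannakakis \cite{cpy} proved that finding an approximate equilibrium is PPAD-complete for rational $\gamma>2$. Their gadgets work approximately, whereas Theorems \ref{thm2} and \ref{thm3} need exact ones. In the Leontief limit $\gamma=\infty$, deciding multiplicity is NP-hard \cite{csvy} and deciding existence is $\exists\R$-complete \cite{gmvy}. Theorem \ref{thm2} is modelled on the universality theorems for linkages \cite{km} and for Nash equilibria \cite{da}. The reduction to sums of angles in Lemma \ref{torus} is Kempe's idea \cite{ke}. The use of Ax's theorem for power functions goes back at least to Zilber \cite{zi}.

Section \ref{sec2} sets up the equilibrium equations and proves Theorem \ref{thm1}. Section \ref{sec3} proves Theorems \ref{thm2} and \ref{thm3}, and ends with an example for $\gamma=3$ that can be checked by hand.

\section{CRRA and HARA preferences}\label{sec2}

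We take $b=0$ everywhere except in the proof of Theorem \ref{thm1}. Set
\[
\eps:=1/\gamma,\qquad \sigma_{ij}:=\beta_{ij}^{\eps},\qquad \omega_j:=\sum_ie_{ij}.
\]
From now on, \emph{weights} means the $\sigma_{ij}$. The first order conditions give the demand $x_{ij}=\sigma_{ij}\mu_ip_j^{-\eps}$, where $\mu_i$ is fixed by the budget. Hence $p\gg0$ clears the markets if and only if, for some $\mu\gg0$,
\begin{align}
\sum_i\sigma_{ij}\mu_i&=\omega_jp_j^{\eps}&&\text{for all }j,\label{M}\\
\mu_i\sum_j\sigma_{ij}p_j^{1-\eps}&=\sum_je_{ij}p_j&&\text{for all }i.\label{B}
\end{align}

\begin{proposition}\label{circle}
Let $\gamma=n/m>2$ and $N=2n+1$. There is a positive economy $\mathcal E$ with $N$ consumers, $N$ goods, unit supplies and algebraic data that has the following property. For suitable linear coordinates $C_0,\dots,C_n,S_1,\dots,S_n$ on $\R^N$, with algebraic coefficients and $C_0(p)=\sum_jp_j$, every point of the circle
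\[
\Gamma:=\{p:\ \text{for some }\phi,\ C_k(p)=\cos k\phi\text{ and }S_k(p)=\sin k\phi\text{ for all }k\}
\]
is an equilibrium of $\mathcal E$.
\end{proposition}

\begin{proof}
Index both consumers and goods by the group $G$ of multiples of $2\pi/N$ modulo $2\pi$. For a real even function $\sigma$ on $G$ put
\[
\hat\sigma(k):=\sum_{\alpha\in G}\sigma(\alpha)\cos k\alpha\quad(|k|\leq n),\qquad
(\sigma*F)(\phi):=\sum_{\alpha\in G}\sigma(\alpha)F(\phi-\alpha).
\]
Every real even sequence is $\hat\sigma$ for exactly one $\sigma$, namely $\sigma(\alpha)=N^{-1}\sum_{|k|\leq n}\hat\sigma(k)\cos k\alpha$. Write $[F]_k$ for the Fourier coefficients of a trigonometric polynomial $F$ of degree at most $n$. Then $[\sigma*F]_k=\hat\sigma(k)[F]_k$.

For $0<\delta<1/2$ and $0<\rho<1$, consider the positive functions
\[
f(\phi):=1+2\delta\cos\phi,\qquad g(\phi):=1+2\rho\delta\cos\phi .
\]
For $0\leq k\leq r$ the coefficient $[f^r]_k$ is positive and equals $\binom rk\delta^k(1+O(\delta^2))$. The same holds for $g$, with $\rho\delta$ in place of $\delta$. Define even functions $\sigma$ and $e$ on $G$ by
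\[
\hat\sigma(k):=\begin{cases}[g^m]_k/[f^m]_k,&|k|\leq m,\\ \rho^{|k|},&m<|k|\leq n,\end{cases}
\qquad
\hat e(k):=\frac{[f^m\cdot(\sigma*g^{n-m})]_k}{[g^n]_k}.
\]
By construction,
\begin{equation}\label{conv}
\sigma*f^m=g^m,\qquad f^m\cdot(\sigma*g^{n-m})=e*g^n .
\end{equation}
Convolution with $\sigma$ is self-adjoint, so $f^m\cdot(\sigma*g^{n-m})$ has the same mean as $(\sigma*f^m)\cdot g^{n-m}=g^n$. Thus $\sum_\alpha e(\alpha)=\hat e(0)=1$.

We claim that $\sigma$ and $e$ are positive for suitable $\rho$ and $\delta$. Let $k\geq0$ and $\delta\to0$. Then $\hat\sigma(k)\to\rho^k$. The numerator of $\hat e(k)$ is $\sum_l[f^m]_{k-l}\,\hat\sigma(l)[g^{n-m}]_l$, and the terms with $l<0$ or $l>k$ are $O(\delta^{k+2})$. Therefore
\[
\hat e(k)\longrightarrow E_k(\rho):=\binom nk^{-1}\sum_{l=0}^k\binom m{k-l}\binom{n-m}l\rho^{2l-k}.
\]
The coefficients form a hypergeometric distribution in $l$, with mean $k(n-m)/n=k(1-\eps)$. So $E_k(1)=1$ and $E_k'(1)=(1-2\eps)k$. Both limit sequences thus have the form
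\[
1-\lambda|k|(1-\rho)+O\big((1-\rho)^2\big),
\]
with $\lambda=1$ for $\sigma$ and $\lambda=1-2\eps>0$ for $e$. The corresponding function on $G$ equals $1+O(1-\rho)$ at $\alpha=0$. For $\alpha\neq0$ we have $\sum_{|k|\leq n}\cos k\alpha=0$, and hence
\[
-\sum_{|k|\leq n}|k|\cos k\alpha=\sum_{|k|\leq n}(n+1-|k|)\cos k\alpha=\frac{\sin^2((n+1)\alpha/2)}{\sin^2(\alpha/2)}.
\]
This is positive because $n+1$ and $N$ are coprime. So both limit functions are positive if $\rho$ is close to $1$. Fix such a rational $\rho$, and then a small rational $\delta$. The claim follows.

Let consumer $\alpha$ have weight $\sigma(\alpha-\alpha')$ for good $\alpha'$, and endowment $e(\alpha-\alpha')$ of it. By \eqref{conv}, for every $\phi$,
\[
\mu_\alpha=f(\phi-\alpha)^m,\qquad p_\alpha=g(\phi-\alpha)^n
\]
solve \eqref{M} and \eqref{B}. Finally, for $0\leq k\leq n$,
\[
\sum_\alpha p_\alpha\cos k\alpha=N[g^n]_k\cos k\phi,\qquad
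\sum_\alpha p_\alpha\sin k\alpha=N[g^n]_k\sin k\phi .
\]
After dividing $p$ by the constant $N[g^n]_0$, suitable multiples of the left-hand sides are the required coordinates.
\end{proof}

For the transcendental case we use the following theorem of Ax \cite{ax}. \emph{If $d\geq1$ and $\xi_1,\dots,\xi_d$ are germs of holomorphic functions of one variable, linearly independent over $\Q$ modulo constants, then $\C(\xi_1,\dots,\xi_d,\exp\xi_1,\dots,\exp\xi_d)$ has transcendence degree at least $d+1$ over $\C$.}

\begin{proposition}\label{finite}
If $\gamma$ is transcendental, every irreducible economy has finitely many equilibria.
\end{proposition}

\begin{proof}
We first check that the equilibrium set is compact. Scale a solution of \eqref{M} and \eqref{B} so that $\max_i\mu_i=1$. By \eqref{M}, prices are bounded above. If $i$ owns some of a good that $i'$ likes, then \eqref{B} and \eqref{M} give $\mu_i\geq K\mu_{i'}^\gamma$, where $K>0$ depends only on the economy. By irreducibility all the $\mu_i$, and hence all prices, are bounded away from zero.

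Suppose that this compact real analytic set is infinite. By the curve selection lemma \cite{lo}, it contains a nonconstant analytic arc $p(s)$. Rescale it so that $p_1(s)=1$, and put $t_j(s):=p_j(s)^{1-\eps}$. The arc $(p(s),t(s))$ satisfies
\begin{equation}\label{rat}
\sum_i\frac{\sigma_{ij}t_j}{\sum_k\sigma_{ik}t_k}\sum_ke_{ik}p_k=\omega_jp_j,\qquad j=1,\dots,\ell.
\end{equation}
These equations are rational in $(p,t)$.

Let $\xi(s):=(\log p(s),\log t(s))\in\R^{2\ell}$, and let $r\geq1$ be the dimension of the span of the vectors $\xi'(s)$. Let $H\subset\C^{2\ell}$ be the smallest subspace defined over $\Q$ that contains these vectors, and put $d:=\dim H$. Then $d$ of the coordinates of $\xi$ are linearly independent over $\Q$ modulo constants. All the coordinates together generate a field of transcendence degree at most $r$. By Ax's theorem, the Zariski closure $W\subset(\C^*)^{2\ell}$ of the arc $(p(s),t(s))$ has
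\[
\dim W\geq d+1-r .
\]
The variety $W$ is irreducible because the arc is analytic. Since the arc is Zariski dense, it passes through a smooth point $(p,t)$ of $W$. Let $\Theta$ be the tangent space there, in logarithmic coordinates. An integer linear form that vanishes on $H$ gives a monomial that is constant on the arc, and hence on $W$. Therefore $\Theta\subset H$.

For $\lambda\in\C$ put $L_\lambda:=H\cap\{(v,\lambda v):v\in\C^\ell\}$. This space is isomorphic to the kernel of $M_1+\lambda M_2$, for fixed rational matrices $M_1,M_2$. A minor of this matrix that vanishes at the transcendental number $1-\eps$ vanishes identically. Hence
\[
\dim L_0\geq\dim L_{1-\eps}\geq r.
\]
So $\dim\Theta+\dim L_0>\dim H$, and $\Theta$ contains a vector $(v,0)$ with $v\neq0$. Moreover $v_1=0$, since $p_1=1$ on $W$.

Equations \eqref{rat} hold on $W$ near $(p,t)$. Differentiating them along $(v,0)$ gives $v=Pv$, where
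\[
P_{jk}:=\frac1{\omega_jp_j}\sum_i\frac{\sigma_{ij}t_j}{\sum_l\sigma_{il}t_l}\,e_{ik}p_k .
\]
The matrix $P$ is nonnegative, and its rows sum to one by \eqref{rat}. It is irreducible because the economy is. By the Perron--Frobenius theorem $v$ is constant, so $v=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\bar b:=b\gamma/a$, so that $u_H'(x)$ is proportional to $(x+\bar b)^{-\gamma}$.

(1) The allocations $x_{ij}$ of $\mathcal E$ along $\Gamma$ are bounded away from zero. For large $K$, the endowments $Ke_{ij}-\bar b$ and the allocations $Kx_{ij}-\bar b$ are positive. At the same prices they satisfy the HARA first order conditions, the budgets and market clearing. Prices are proportional to marginal utilities, so distinct points of $\Gamma$ give distinct allocations.

(2) The case $b=0$ is Proposition \ref{finite}. Let $b>0$, and consider an equilibrium of a positive economy. Where $x_{ij}=0$, replace $\sigma_{ij}$ by $0$. Where $x_{ij}>0$, add $\bar b$ to both $x_{ij}$ and $e_{ij}$. The result is an equilibrium of a CRRA economy, with the same prices. That economy is irreducible: its endowments are positive, each consumer likes some good, and each good is liked by someone. Only finitely many economies arise in this way, and Proposition \ref{finite} applies to each.
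\end{proof}

\section{The case of rational risk aversion}\label{sec3}

In this section $b=0$ and $\gamma>2$ is rational. Until Subsection \ref{example}, every good has unit supply, so endowments are ownership shares. All the constants chosen up to and including Lemma \ref{switch} depend only on $\gamma$.

A \emph{market} is a group of consumers and goods such that these consumers like only these goods, and nobody else likes them. We assume that each consumer likes some good and that each good is liked. Suppose that its consumers have incomes $w_i>0$, which replace the right-hand side of \eqref{B}. Then \eqref{M} and \eqref{B} say that $\mu$ is a critical point of
\[
\eps\sum_j\Big(\sum_i\sigma_{ij}\mu_i\Big)^\gamma-\sum_iw_i\log\mu_i .
\]
This function has a positive definite Hessian, and it tends to $+\infty$ at the boundary of the orthant and at infinity. So the market has unique clearing prices $\Pi(w)$, a classical fact \cite{ei}. The map $\Pi$ is analytic and homogeneous of degree one, and $\sum_j\Pi_j(w)=\sum_iw_i$. We shall connect markets through ownership alone.

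The \emph{basic market} with parameter $\kappa>0$ has two goods, with prices $y$ and $z$. Its main consumer has weights $(1,\kappa^\eps)$ and income $I$. A consumer with income $I_1$ likes only the first good, and one with income $I_2$ likes only the second. The prices are the unique positive solution of
\begin{equation}\label{basic}
y=I_1+I\,\frac{y^{1-\eps}}{y^{1-\eps}+\kappa^\eps z^{1-\eps}},\qquad y+z=I+I_1+I_2 .
\end{equation}

Three lemmata supply the parts of the construction. For the first, a \emph{test market} with incomes $(A,B)$ is a basic market with $\kappa=1$, $I=A$ and $I_2=B$, in which the consumer with income $I_1$ is absent. Let $h(A,B)$ be the price of its first good.

\begin{lemma}\label{test}
For $v,v'\in\R^2_{++}$ we have $h(v)+h(v')\geq h(v+v')$, with equality if and only if $v$ and $v'$ are proportional. The partial derivatives of $h$ have absolute value at most $\gamma$.
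\end{lemma}

\begin{proof}
Equations \eqref{basic} read $A=y+y^\eps z^{1-\eps}$ and $B=z-y^\eps z^{1-\eps}$. In particular $y<z$. The function $x\mapsto x+x^\eps(1-x)^{1-\eps}$ is strictly concave, with derivative $2\eps$ at $x=1/2$. So it maps $(0,1/2)$ increasingly onto $(0,1)$. Its inverse $\chi$ is strictly convex, with $0<\chi<1/2$ and $0<\chi'\leq\gamma/2$. Both claims follow from
\[
h(A,B)=(A+B)\,\chi\Big(\frac A{A+B}\Big).\qedhere
\]
\end{proof}

Next we turn the economy $\mathcal E$ of Proposition \ref{circle} into a variable that can be read and can be switched off. Fix a rational $\nu$ with $0<\nu<\min_\alpha e(\alpha)$, so that $N\nu<1$. Fix a rational $\kappa>0$ such that
\[
\lambda:=1-(1+\kappa)(1-N\nu)\in(0,1).
\]
A \emph{dial} consists of a \emph{core market}, which has the consumers, goods and weights of $\mathcal E$, and of $N$ basic markets with parameter $\kappa$, indexed by $\alpha\in G$. Denote the core prices by $p_\alpha$ and the prices in basic market $\alpha$ by $y_\alpha,z_\alpha$. Incomes are determined as follows.
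\begin{itemize}
\item Core consumer $\alpha$ owns the first good of basic market $\alpha$. Hence $p=\Pi(y)$, where $\Pi$ is the price map of the core market.
\item The main consumer of basic market $\alpha$ owns the share $(1+\kappa)(e(\alpha-\alpha')-\nu)$ of core good $\alpha'$. We write $I^\alpha$ for her income.
\item The two single-good consumers of each basic market, called the first and second \emph{feeders}, receive incomes $I_1=\nu$ and $I_2=\kappa\nu r$ from outside. Here $r>0$ is a control variable.
\end{itemize}
A \emph{state} is a triple $(p,y,z)$ that clears these markets. The fraction $\lambda$ of each core good and the whole of each second good have no owner yet. Their values $\lambda p_\alpha$ and $z_\alpha$ are the \emph{signals} of the dial.

\begin{lemma}\label{dial}
In every state the signals add up to $N\nu(1+\kappa r)$. Moreover:
\begin{enumerate}
\item For $r=1$, the states are the triples in which $p$ belongs to the equilibrium set of $\mathcal E$, $y_\alpha=\sum_{\alpha'}e(\alpha-\alpha')p_{\alpha'}$ and $z=\kappa y$.
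\item There is $R>1$ such that for $r\geq R$ there is exactly one state. It is smooth in $r$, and each signal $\zeta$ satisfies $|r\,d\zeta/dr|\leq2\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sum the second equation of \eqref{basic} over $\alpha$, and use $\sum y_\alpha=\sum p_\alpha$ and $\sum I^\alpha=(1-\lambda)\sum p_\alpha$. This gives the first claim.

(1) For $r=1$, the solution of \eqref{basic} is $y_\alpha=\nu+I^\alpha/(1+\kappa)$ and $z_\alpha=\kappa y_\alpha$. The first claim then reads $(\lambda+\kappa)\sum p_\alpha=N\nu(1+\kappa)$, that is, $\sum p_\alpha=1$. Hence $y_\alpha=\sum_{\alpha'}e(\alpha-\alpha')p_{\alpha'}$, and $p=\Pi(y)$ says that $p$ is an equilibrium of $\mathcal E$. The converse follows by substitution.

(2) In every state $\nu\leq y_\alpha\leq\nu+I^\alpha$. So $y$ lies in the compact convex set
\[
Q:=\Big\{y:\ y_\alpha\geq\nu\text{ for all }\alpha,\ \sum_\alpha y_\alpha\leq N\nu/\lambda\Big\}.
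\]
On $Q$, regard $I^\alpha$ as a smooth function of $y$, and put $z_\alpha:=I^\alpha+\nu+\kappa\nu r-y_\alpha=\kappa\nu r+O(1)$. For large $r$, the first equation of \eqref{basic} becomes a fixed point equation $y=\Psi(y,r)$. Uniformly on $Q$, the quantities $\Psi_\alpha-\nu>0$, $\partial_y\Psi$ and $r\,\partial_r\Psi$ are $O(r^{\eps-1})$. So $\Psi(\cdot,r)$ is a contraction of $Q$ into itself for large $r$. Its fixed point is smooth in $r$, and $r\,dy/dr\to0$. As $r\to\infty$, the elasticities of the $p_\alpha$ with respect to $r$ therefore tend to $0$, and those of the $z_\alpha$ tend to $1$.
\end{proof}

By homogeneity, multiplying all feeder incomes by a constant multiplies the states and signals by that constant. The third lemma describes the budget equation of the consumer who will control the dials.

\begin{lemma}\label{switch}
There are positive algebraic numbers $a_1,a_2,a_3,\tau,\eta$, with $\eta<a_3$ and $\eta\kappa<a_1$, and a number $s_1>R$, such that
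\[
\Phi(s):=a_1s^\gamma-(s+\tau)^{\gamma-1}+a_2s(1+\tau s)^{\gamma-1}-a_3
\]
has the following properties.
\begin{enumerate}
\item $\Phi(1)=0$, and $\Phi<0$ elsewhere on $(0,s_1)$.
\item Put $T(s):=\eta(1+\kappa s^\gamma)$. If $\Delta$ is a $C^1$ function on $[s_1,\infty)$ with $0\leq\Delta\leq T$ and $|s\Delta'|\leq2\gamma^2T$, then $\Phi=\Delta$ has exactly one solution in $[s_1,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $a_1$ and $\tau$, determine $a_2$ and $a_3$ by $\Phi(1)=\Phi'(1)=0$. For $\tau=0$ this gives
\[
\Phi_0(s)=a_1s^\gamma-s^{\gamma-1}+(\gamma-1-\gamma a_1)s-\big(\gamma-2-(\gamma-1)a_1\big).
\]
If $a_1=0$, then $\Phi_0''<0$ because $\gamma>2$. So we can fix a small rational $a_1>0$ for which $a_2,a_3>0$, $\Phi_0''(1)<0$ and $\Phi_0(R)<0$. Then $\Phi_0$ has a zero beyond $R$. By Descartes' rule of signs, which holds for real exponents, $\Phi_0$ has at most three positive zeros counted with multiplicity. So this zero is simple, and it is the only one other than $1$.

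As $\tau\to0$, we have $(\Phi-\Phi_0)/(1+s^\gamma)\to0$ uniformly on $[0,\infty)$, and $\Phi\to\Phi_0$ in $C^2$ on compact subsets of $(0,\infty)$. Fix a small rational $\tau>0$. Then the only zeros of $\Phi$ are the strict local maximum $s=1$ and a point $s_1>R$ with $\Phi'(s_1)>0$. This proves (1).

Choose $s_2>s_1$ with $\Phi'>0$ on $[s_1,s_2]$. The ratio $\Phi(s)/(1+\kappa s^\gamma)$ has a positive lower bound on $[s_2,\infty)$. For a small rational $\eta$ and any $\Delta$ as in (2), the function $\Phi-\Delta$ is therefore positive on $[s_2,\infty)$ and strictly increasing on $[s_1,s_2]$. It is nonpositive at $s_1$, which proves (2).
\end{proof}

Let $\T^d$ be the torus of angles $(\phi_1,\dots,\phi_d)$, where $d\geq1$. An \emph{elementary system} is a finite list of equations $XY=Z$, in which $X,Y,Z$ are real affine functions of $\cos\phi_1,\sin\phi_1,\dots,\cos\phi_d,\sin\phi_d$. Affine equations are included, by taking $X=Y=0$.

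\begin{proposition}\label{main}
Let $\Sigma\subset\T^d$ be the solution set of an elementary system. There is an irreducible economy whose equilibrium set consists of the image of $\Sigma$ under an analytic embedding of $\T^d$, and of exactly one further point.
\end{proposition}

\begin{proof}
Take $d$ dials. Rewrite the system in terms of their normalized core prices, replacing the cosine and sine of each angle by the coordinates $C_1$ and $S_1$ of its dial. For each dial add the equations
\[
2S_1^2=1-C_2,\qquad 2C_1C_k=C_{k+1}+C_{k-1},\qquad 2C_1S_k=S_{k+1}+S_{k-1}\qquad(1\leq k<n),
\]
where $C_0=1$ and $S_0=0$. They imply $C_1^2+S_1^2=1$ and determine the other coordinates, so they define $\Gamma$. We now have $M$ equations $XY=Z$, with $X,Y,Z$ affine in the normalized core prices. Their solution set is the copy of $\Sigma$ in $\Gamma^d$.

\smallskip
\emph{The controlling market.} Add two consumers, named $0$ and $1$, and four goods. Scale prices so that $\mu_0=1$, and write $s:=\mu_1$. By \eqref{M}, a good for which these consumers have weights $\sigma_0,\sigma_1$ has price $(\sigma_0+\sigma_1s)^\gamma$, and consumer $1$ buys the fraction $\sigma_1s/(\sigma_0+\sigma_1s)$ of it. Choose the weights so that the four prices are
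\[
P_1=a_3+\frac\eta2,\qquad P_2=\Big(a_1+\frac{\eta\kappa}2\Big)s^\gamma,\qquad
P_3=\frac{a_2}\tau(1+\tau s)^\gamma,\qquad P_4=\frac1\tau(\tau+s)^\gamma .
\]
The first feeders of all the dials own equal shares of good 1, worth $\eta$ in total, and consumer $1$ owns the rest. The second feeders own equal shares of good 2, worth $\eta\kappa s^\gamma$ in total, and consumer $0$ owns the rest. These shares do not depend on $s$. Consumer $0$ owns good 3 and consumer $1$ owns good 4.

Each dial now has control $r=s^\gamma$ and is scaled by $\eta/(dN\nu)$. By Lemma \ref{dial}, the sum of all the signals is $T=\eta(1+\kappa s^\gamma)$.

\smallskip
\emph{The tests.} Regard $T$ as the linear form in the signals whose coefficients are all $1$. When $s=1$, we have $T=\eta$, and each normalized core price is a fixed multiple of a signal. So for each equation $XY=Z$ there are linear forms $\tilde X,\tilde Y,\tilde Z$ in the signals that equal $TX,TY,TZ$ when $s=1$. Put
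\[
v:=\frac1{16M}\big(T+\delta\tilde X,\ T\big),\qquad
v':=\frac1{16M}\big(T+\delta\tilde X+\delta\tilde Y+\delta^2\tilde Z,\ T+\delta\tilde Y\big).
\]
Here $\delta>0$ is so small that the four forms in brackets have all their coefficients in $(0,2)$. The vectors $v$ and $v'$ are proportional if and only if $\tilde X\tilde Y=T\tilde Z$. For $s=1$ this means $XY=Z$.

For each equation add three test markets, with incomes $v$, $v'$ and $v+v'$. These incomes are obtained by giving their consumers the corresponding fractions of the unowned parts of the dials' goods. Each equation uses less than the fraction $1/M$ of each signal. What remains is divided equally between consumers $0$ and $1$. Consumer $1$ owns the first good of the first two test markets and the second good of the third. Consumer $0$ owns the other three goods.

Write $|v|$ for the sum of the entries of $v$. The three markets absorb the value $2(|v|+|v'|)$, and they pay consumer $1$ the amount $h(v)+h(v')+|v|+|v'|-h(v+v')$. Her total income from dials and tests is therefore $T/2+\Delta$, where
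\[
\Delta:=\sum_{\text{equations}}\big(h(v)+h(v')-h(v+v')\big).
\]
By Lemma \ref{test}, $\Delta\geq0$. Also $\Delta\leq T$, since the test markets absorb at most $T$.

\smallskip
\emph{Irreducibility.} Follow the arrows from consumer $0$. Through goods 1 and 2 they reach consumer $1$ and all the feeders. From the first feeders they reach the core consumers, and through the core goods they reach all the remaining consumers. Hence they reach all the goods as well. Conversely, consumer $1$ reaches consumer $0$ through good 3. Every good is owned in part by one of these two, except the first goods of the dials' basic markets, and these lead to core goods. So the graph is strongly connected.

\smallskip
\emph{The equilibria.} Consumer $1$ spends
\[
P_2+a_2s(1+\tau s)^{\gamma-1}+P_4-(s+\tau)^{\gamma-1}
\]
and earns $a_3-\eta/2+P_4+T/2+\Delta$. Her budget equation is thus
\begin{equation}\label{key}
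\Phi(s)=\Delta .
\end{equation}
The budget equation of consumer $0$ follows from all the other equations, by summation. Consequently an equilibrium is the same as a number $s>0$ together with a state of each dial at $r=s^\gamma$, subject to \eqref{key}. The prices in the test markets are determined by these data.

Since $\Delta\geq0$, Lemma \ref{switch}(1) leaves two cases.

If $s=1$, then \eqref{key} says that $\Delta=0$. By Lemma \ref{test}, this holds if and only if all $M$ equations hold. Every point of $\Gamma$ gives a state, by Lemma \ref{dial}(1). So these equilibria correspond exactly to the points of $\Sigma$. The prices attached to $s=1$ and to a point of $\Gamma^d$ are analytic in the angles. The cosines and sines of the angles are in turn ratios of linear forms in the prices. This gives the analytic embedding of $\T^d$.

If $s\geq s_1$, then $r\geq R$ and each dial has a single state. So $\Delta$ is a smooth function of $s$. Each income $w$ in a test market is a positive combination of signals, so $|r\,dw/dr|\leq2w$ by Lemma \ref{dial}(2). These incomes add up to at most $T$. Lemma \ref{test} now gives $|r\,d\Delta/dr|\leq2\gamma T$, that is, $|s\,d\Delta/ds|\leq2\gamma^2T$. By Lemma \ref{switch}(2), this case contributes exactly one equilibrium. It differs from the others in the ratio $P_2/P_1$.
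\end{proof}

It remains to put an algebraic set into elementary form.

\begin{lemma}\label{torus}
For every nonempty compact real algebraic set $V\subset\R^k$, some analytic embedding of a neighbourhood of $V$ into a torus carries $V$ onto the solution set of an elementary system.
\end{lemma}

\begin{proof}
By Schm\"udgen's theorem \cite{sc}, a polynomial that is positive on the compact algebraic set $V$ agrees on $V$ with a sum of squares of polynomials. So $K-|x|^2=\sum_jg_j(x)^2$ on $V$, for some $K>0$. The map $x\mapsto(x,g(x))$ carries $V$ onto an algebraic subset of a sphere. After a dilation and a translation, we may thus assume that $V\subset\R^q$ lies on the sphere $\sum_j(x_j-2)^2=1$.

Homogenize the equations of $V$, including that of the sphere, with a new variable $x_0$. They define a set $W\subset\C\PP^q$. The sphere has no real point with $x_0=0$. So the real points of $W$ are exactly those of $V$, and none of their coordinates vanishes.

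For each ordered pair $j\neq l$ in $\{0,\dots,q\}$, take a copy of $\C\PP^1$ with coordinates $(y_{jl}:z_{jl})$. Let $W'$ be the set of points of the product for which some $x\in W$ satisfies $x_jz_{jl}=x_ly_{jl}$ for all pairs. Since $W$ is projective, $W'$ is Zariski closed. Consider a real point of $W'$ and a corresponding $x$, and choose $l$ with $x_l\neq0$. Every ratio $x_j/x_l=y_{jl}/z_{jl}$ is real, so $x\in V$. Thus the real points of $W'$ form the image of $V$ under $x\mapsto((x_j:x_l))_{j\neq l}$. This map is an analytic embedding near $V$.

Substitute $(y_{jl},z_{jl})=(\sin(\phi_{jl}/2),\cos(\phi_{jl}/2))$ into multihomogeneous equations of $W'$, and add their squared moduli. We obtain a trigonometric polynomial $F$ in the $\phi_{jl}$ whose zero set is this image.

Finally, given two angles $\phi,\psi$, the elementary equations
\begin{align*}
2\cos\phi\cos\psi&=\cos\theta+\cos\theta',&2\sin\phi\sin\psi&=\cos\theta'-\cos\theta,\\
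2\sin\phi\cos\psi&=\sin\theta+\sin\theta',&2\cos\phi\sin\psi&=\sin\theta-\sin\theta'
\end{align*}
say exactly that $\theta=\phi+\psi$ and $\theta'=\phi-\psi$. By repeating this step, we adjoin as a new angle each integer combination of the $\phi_{jl}$ that occurs in $F$. The new angles are uniquely determined by the old ones, and $F=0$ becomes an affine equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Combine Lemma \ref{torus} with Proposition \ref{main}. If $V$ is empty, use the system $0\cdot0=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Each input number is given by an integer polynomial and an isolating interval. Write $\gamma=n/m$. Introduce variables $\sigma_{ij}\geq0$ with $\sigma_{ij}^n=\beta_{ij}^m$, and put $p_j=q_j^n$ with $q_j>0$. Then \eqref{M} and \eqref{B} are polynomial. So the existence of two distinct normalized equilibria is an existential sentence of polynomial size.

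For hardness we use a result of Abrahamsen, Adamaszek and Miltzow \cite{aam}. It is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Substituting $x=\frac54+\frac34\cos\phi_x$ for each variable gives an elementary system. The economy of Proposition \ref{main} has more than one equilibrium if and only if this system is solvable.

The numbers of consumers and goods in this economy are linear in the size of the system. Its weights come from a finite set of algebraic numbers that depends only on $\gamma$. The forms $\tilde X,\tilde Y,\tilde Z$ have coefficients $O(d)$, so $1/\delta$ can be taken to be a fixed integer multiple of $d$. Each ownership share is then obtained from $d$, $M$ and finitely many fixed algebraic constants, as a sum of polynomially many expressions of bounded size. Hence the data lie in a fixed number field and can be written down in polynomial time.
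\end{proof}

\subsection{An example with $\gamma=3$}\label{example}
For $\gamma=3$, a circle of equilibria already occurs with four consumers and four goods. Take $\beta_{ij}=\sigma_{ij}^3$ and
\[
(\sigma_{ij})=\begin{pmatrix}52&3&2&3\\3&52&3&2\\2&3&52&3\\3&2&3&52\end{pmatrix},\qquad
(e_{ij})=\begin{pmatrix}289&5&1&5\\5&289&5&1\\1&5&289&5\\5&1&5&289\end{pmatrix},
\]
so that every $\omega_j$ is $300$. Whenever $C^2+S^2=1$, the vector
\[
p=\big((3+C)^3,\ (3+S)^3,\ (3-C)^3,\ (3-S)^3\big)
\]
clears all markets, with $\mu=(15+6C,\,15+6S,\,15-6C,\,15-6S)$. By cyclic symmetry it is enough to check \eqref{M} and \eqref{B} for the first good and the first consumer:
\begin{align*}
\sum_i\sigma_{i1}\mu_i&=300(3+C),\\
\sum_j\sigma_{1j}p_j^{2/3}&=546+300C+48C^2,\\
\sum_je_{1j}p_j&=8190+7776C+2520C^2+288C^3=(15+6C)(546+300C+48C^2).
\end{align*}
Since $\sum_jp_j=126$ throughout, no two of these price vectors are proportional.

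\begin{remark}
Two questions remain open. Theorem \ref{thm1} does not cover irrational algebraic $\gamma>2$. Also, the economies of Theorems \ref{thm2} and \ref{thm3} have zero weights and zero endowments, and we have not proved those theorems for positive economies.
\end{remark}

\end{document}
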